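\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{{\bf E}\,}
\newcommand{\Var}{{\bf Var}\,}
\newcommand{\Cov}{{\bf Cov}\,}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\sinc}{{\rm sinc}}
\newcommand{\Oh}{{\cal O}}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\nubf}{\boldsymbol{\nu}}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\epf}{\ \ \ $\Box$\medskip}

\begin{document}

\title{Minimum Variance Tapers \\ for Smoothing the Log-Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic variance of the kernel smoothed log multi-taper estimate is
minimized over all choices of $K$ tapers and weights. Sinusoidal tapers and
pooled periodograms have an excess variance of order $1/K$. The optimal
order is $1/K^2$. On the Fourier frequencies, the infimum of the variance
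inflation factor is exactly $1+\psi'(K)-1/K$. On refined grids, it is
$1+1/(3K^2)+\Oh(K^{-3})$. Chirp tapers approach both values. The sharp
trade-off with the width of the spectral window is also found. It shows that
for large $K$, $\sqrt K$ tapers can have less variance and less local bias
than $K$ sinusoidal tapers.
\end{abstract}

\section{INTRODUCTION}
\label{INTRO}

Let $x_1,\ldots,x_N$ be a segment of a real, zero mean, stationary Gaussian
series. We assume that its spectral density, $S(f)$, is positive and that
$\sum_\tau|\tau|\,|\Cov[x_0,x_\tau]|<\infty$. To estimate
$\theta(f)\equiv\ln[S(f)]$, Riedel and Sidorenko \cite{RS} form a
multi-taper estimate \cite{DJT82} with $K$ tapers, take its logarithm, and
smooth with a kernel, $\kappa$, of halfwidth $h$. The variance is
asymptotically $V\|\kappa\|^2/(Nh)$. The {\em inflation factor}, $V$,
measures the loss relative to local likelihood estimation \cite{Fan}, for
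which $V=1$.

For the sinusoidal tapers, a formal calculation in \cite{RS} gives
$V\approx(K+\frac12)\psi'(K)$, where $\psi'$ denotes the trigamma function.
Pooling $K$ untapered periodogram ordinates gives the Hannan--Nicholls
factor, $K\psi'(K)\simeq1+\frac1{2K}$ \cite{HN}. The sinusoidal tapers were
designed to minimize the bias of a {\em quadratic} estimate \cite{RSMB}. We
ask which $K$ tapers are best when a logarithm and a smoother follow, and
how small $V$ can be. We find that the Hannan--Nicholls excess can be
divided by exactly $K$ on the Fourier frequencies, and by about $3K/2$ on
refined grids. Neither reduction can be improved.

Section \ref{STAT} gives the covariance of two log multi-taper estimates
with arbitrary weights. Section \ref{SMOOTH} derives $V$ from this
covariance. Section \ref{OPT} minimizes $V$ for each $K$. Section
\ref{BAND} repeats the minimization with the spectral window constrained.
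Section \ref{COMP} compares the optimal tapers with the sinusoidal ones.
Earlier work and the limits of the analysis are discussed in Section
\ref{REM}, and Section \ref{SUM} is a summary. The appendix constructs the
tapers needed in Section \ref{BAND}.

\section{STATISTICS OF LOG MULTI-TAPER ESTIMATORS}
\label{STAT}

A {\em design} consists of tapers and weights. The tapers,
$\nubf(t)=(\nu_1(t),\ldots,\nu_K(t))^T$, are real or complex orthonormal
functions of bounded variation on $[0,1]$, extended by zero. The weights,
$\mu_k>0$, sum to one, and we set $D={\rm diag}(\mu_k)$. The tapered
transforms and the multi-taper estimate are
\begin{equation}\label{E1}
Z(f)=\frac1{\sqrt N}\sum_{n=1}^N\nubf(n/N)\,x_ne^{-2\pi inf}\ ,\qquad
\hat S_{mt}(f)=Z(f)^*DZ(f)\ .
\end{equation}
We write $\hat\phi(u)=\int\phi(t)e^{-2\pi iut}dt$ for the Fourier transform
of a function $\phi$, $\|\phi\|$ for its $L^2$ norm, and
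$\sinc\,u=\sin(\pi u)/(\pi u)$. Transforms at frequencies $u/N$ apart are
coupled by the matrix
\begin{equation}\label{E2}
M(u)\equiv\int_0^1\nubf(t)\nubf(t)^*e^{-2\pi iut}dt\ .
\end{equation}
By orthonormality, $M(0)=I$ and $M(u)$ is a contraction.

Let $\xi$ and $\xi'$ be jointly circular, standard complex Gaussian vectors
in $\mathbb C^K$ with $\E[\xi'\xi^*]=M$. Let $g$ be a circular Gaussian
vector with covariance $D$, and let $y=g/|g|$ be its direction. We denote an
independent copy of $(g,y)$ by $(g',y')$.

\begin{thm}\label{thmcov}
For any weights and any contraction $M$,
\begin{equation}\label{E3}
\Cov\left[\ln(\xi^*D\xi),\,\ln(\xi'^*D\xi')\right]
=\sum_{m=1}^\infty\frac1{m^2}\,\E|y'^*My|^{2m}\ .
\end{equation}
\end{thm}

\pf Set $X=\xi^*D\xi$ and $X'=\xi'^*D\xi'$. In the identity
$\ln X=\int_0^\infty(e^{-s}-e^{-sX})\,ds/s$, the integrand has constant
sign. Since $\ln X$ is square integrable, Fubini's theorem shows that the
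covariance is $\iint\Cov[e^{-sX},e^{-tX'}]\,ds\,dt/(st)$. We substitute
$e^{-sX}={\bf E}_g\exp(2i\sqrt s\,{\rm Re}\,g^*\xi)$, do the same for $X'$,
and average over $(\xi,\xi')$:
\begin{align*}
\Cov[e^{-sX},e^{-tX'}]
&=\E\Big[e^{-s|g|^2-t|g'|^2}
\big(e^{-2\sqrt{st}\,{\rm Re}\,g'^*Mg}-1\big)\Big]\\
&=\E\Big[e^{-s|g|^2-t|g'|^2}
\sum_{m\ge1}\frac{(st)^m|g'^*Mg|^{2m}}{(m!)^2}\Big]\ .
\end{align*}
The second line comes from averaging over the phase of $g$. Its terms are
nonnegative, and $\int_0^\infty s^{m-1}e^{-s|g|^2}ds=(m-1)!/|g|^{2m}$. This
gives (\ref{E3}). \epf

The space of symmetric tensors of order $m$ over $\mathbb C^K$ has
dimension $d_m$, where
\begin{equation}\label{E4}
d_m\equiv\binom{K+m-1}{m}\ ,\qquad c_m\equiv\frac1{m^2d_m}\ .
\end{equation}
Thus $c_1=1/K$ and $c_2=1/(2K(K+1))$. With uniform weights, $y'$ is uniform
on the sphere and $\E|y'^*a|^{2m}=|a|^{2m}/d_m$ for every vector $a$. Then
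(\ref{E3}) becomes
\begin{equation}\label{E5}
\Cov\left[\ln|\xi|^2,\,\ln|\xi'|^2\right]=\sum_{m\ge1}c_m\,\E|My|^{2m}\ .
\end{equation}
Setting $M=I$ shows that $\sum_{m\ge1}c_m=\psi'(K)$.

The next lemma adapts the dimension argument behind the Welch bound
\cite{Welch}.

\begin{lem}\label{lemW}
For any weights, any matrix $M$ and any $m\ge1$,
\begin{equation}\label{E6}
\E|y'^*My|^{2m}\ \ge\ \big|\E[y^*My]\big|^{2m}/d_m\ .
\end{equation}
\end{lem}

\pf Consider the symmetric tensors $a=(My)^{\otimes m}$ and
$b=y^{\otimes m}$, and let $\Sigma=\E[bb^*]$. Almost surely $b$ lies in the
range of $\Sigma$, and we invert $\Sigma$ there. The Cauchy--Schwarz
inequality gives
$$(\E|b^*a|)^2\le\E|\Sigma^{-1/2}b|^2\ \E|\Sigma^{1/2}a|^2
\le d_m\,\E|y'^*My|^{2m}\ .$$
By Jensen's inequality, $\E|b^*a|=\E|y^*My|^m\ge|\E[y^*My]|^m$. \epf

\section{SMOOTHED LOG MULTI-TAPER ESTIMATE}
\label{SMOOTH}

We call a real function $F$ on $\mathbb C^K$ a {\em first stage statistic}
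if it is continuous almost everywhere, $\E F(\xi)^2<\infty$, and
$F(cz)=F(z)+\ln|c|^2$ for all complex $c\ne0$. Examples are the mean of the
$\ln|z_k|^2$ and the logarithm of the median of the $|z_k|^2$. Theorems
\ref{thmvar} and \ref{thmF} hold for every such $F$. Elsewhere we take
$F(z)=\ln(z^*Dz)$. The first stage estimate is
$\thh(f)=F(Z(f))-\E F(\xi)$.

For a positive integer $P$, let $\sigma_P$ be the measure with mass $1/P$ at
each multiple of $1/P$. Let $\sigma_\infty$ be Lebesgue measure. Parseval's
identity takes the form
\begin{equation}\label{E7}
\int|\hat\phi|^2d\sigma_P=\|\phi\|^2\quad
\mbox{if $\phi$ is supported in an interval of length $P$.}
\end{equation}
Let $\kappa$ be Lipschitz on the line and vanish outside $[-1,1]$. We
estimate the $q$th derivative of $\theta$ by
\begin{equation}\label{E8}
\thh_\kappa(f)\equiv\frac1{h^{q+1}}\int\kappa\Big(\frac{f'-f}h\Big)
\thh(f')\,d\sigma_{PN}(f')\ .
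\end{equation}
The case $P=1$ uses the Fourier frequencies, and $P=\infty$ is the integral
analyzed in \cite{RS}. The grid used for computation in \cite{RS}
corresponds to $P=2$. We define
\begin{equation}\label{E9}
V\equiv\int\Phi(M(u))\,d\sigma_P(u)\ ,\qquad
\Phi(M)\equiv\Cov[F(\xi),F(\xi')]\ .
\end{equation}

\begin{thm}\label{thmvar}
Fix the tapers, $F$, $P$ and $0<f<\frac12$. If $h\to0$ and $Nh\to\infty$,
then
\begin{align*}
\Var[\thh_\kappa(f)]&=(V+o(1))\frac{\|\kappa\|^2}{Nh^{2q+1}}\ ,\\
\E[\thh_\kappa(f)]&=\frac1{h^{q+1}}\int\kappa\Big(\frac{f'-f}h\Big)
\theta(f')df'+\Oh\Big(\frac1{Nh^{q+1}}\Big)\ .
\end{align*}
Let $I_N=[N^{-3/4},\frac12-N^{-3/4}]$. As an estimate of the log innovation
variance, $2\int_0^{1/2}\theta\,df$, the statistic
$2\int_{I_N}\thh\,d\sigma_{PN}$ has mean square error $(2V+o(1))/N$.
\end{thm}

\pf We begin with a classical covariance estimate \cite[Ch.~4]{Brill}.
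Bounded variation implies
$\sum_n|\nubf(\frac{n-\tau}N)-\nubf(\frac nN)|\le C|\tau|$. Hence, uniformly
in $f_1$ and $f_2$,
$$\E[Z(f_2)Z(f_1)^*]=\frac{S(f_1)}N\sum_{n=1}^N
\nubf(\tfrac nN)\nubf(\tfrac nN)^*e^{-2\pi in(f_2-f_1)}+\Oh(1/N)\ .$$
Let $\langle\cdot\rangle$ be the distance to the nearest integer. Summation
by parts bounds this matrix by $C/(1+N\langle f_2-f_1\rangle)$. The same
calculation bounds $\E[Z(f_2)Z(f_1)^T]$ by $C/(1+N\langle f_1+f_2\rangle)$.

For $f_1\in I_N$, we regard $Z(f_1)/\sqrt{S(f_1)}$ as a vector in
$\mathbb R^{2K}$. It has the law of $\Lambda\xi$, where $\Lambda$ is a real
linear map within $\eta=C/(N\langle2f_1\rangle)=\Oh(N^{-1/4})$ of the
identity. Now $F(z)=\ln|z|^2+F(z/|z|)$ and
$\ln|\Lambda\xi|^2=\ln|\xi|^2+\Oh(\eta)$. The direction of $\Lambda\xi$ has
density $1+\Oh(\eta)$ relative to the uniform distribution. Therefore
$\E\thh(f_1)=\theta(f_1)+\Oh(\eta)$, and the $\thh(f_1)^2$ are uniformly
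integrable. Adding the error of the Riemann sum gives the stated mean. It
also gives a bias of $\Oh(N^{-3/4})$ for the log innovation variance.

For fixed $u$, the normalized pair $(Z(f_1),Z(f_1+u/N))$ converges in law to
$(\xi,\xi')$ with $M=M(u)$, along any sequence with both frequencies in
$I_N$. Thus $\Cov[\thh(f_1),\thh(f_1+u/N)]\to\Phi(M(u))$ uniformly in $f_1$.

On $I_N$ we have $\langle f_1+f_2\rangle\ge|f_2-f_1|$. The largest canonical
correlation of the pair is therefore at most $C/(1+|u|)$. Since $F$ is even,
its Hermite expansion has no linear term. The covariance is then at most a
constant times the square of this correlation (compare
\cite[Lemma 1]{Arc}), that is, at most $C/(1+|u|)^2$. We write each variance
as a double integral and set $f_2=f_1+u/N$. Dominated convergence gives both
limits. \epf

The squared remainder in the mean is negligible compared with the variance.
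To leading order, the design therefore affects the error only through $V$.
For a second order kernel with the optimal halfwidth, the mean square error
in $\theta$ is proportional to $V^{4/5}$.

\section{MINIMUM VARIANCE TAPERS}
\label{OPT}

The {\em envelope} of a design is $w(t)\equiv\E|y^*\nubf(t)|^2$. It is a
probability density on $[0,1]$, and it equals $|\nubf(t)|^2/K$ for uniform
weights. By (\ref{E2}) and (\ref{E7}),
\begin{equation}\label{E10}
\E[y^*M(u)y]=\hat w(u)\ ,\qquad
\int\E|y'^*M(u)y|^2d\sigma_P=\|w\|^2\ .
\end{equation}
The term $m=1$ of (\ref{E3}) thus contributes $\|w\|^2\ge1$ to $V$. This is
the usual cost of tapering. The terms with $m\ge2$ are the cost of the
logarithm. For square integrable densities on $[0,1]$, we define
\begin{equation}\label{E11}
J(w)\equiv\|w\|^2+\sum_{m\ge2}c_m\int|\hat w|^{2m}d\sigma_P\ .
\end{equation}
Each integral is convex and continuous in $w\in L^2$ and is at most
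$\|w\|^2$. So $J$ is continuous and strongly convex, and it has a unique
minimizer.

\begin{thm}\label{thmopt}
For every $K\ge1$ and $1\le P\le\infty$, the infimum of $V$ over all designs
with at most $K$ tapers is
\begin{equation}\label{E12}
V_K^{opt}=\min_wJ(w)\ .
\end{equation}
It is approached by real, uniformly weighted tapers.
\end{thm}

\pf We insert (\ref{E3}) into (\ref{E9}), and use (\ref{E10}) for $m=1$ and
Lemma \ref{lemW} for $m\ge2$. The result is $V\ge J(w)$. With fewer than $K$
tapers, the $c_m$ only increase.

For the converse, it suffices by continuity to approach $J(w)$ when $w$ is
smooth and positive. Consider the chirps
\begin{equation}\label{E13}
\chi_k(t)=\sqrt{w(t)}\,e^{i\lambda kt^2}\ ,\qquad
k=-\tfrac{K-1}2,\ -\tfrac{K-3}2,\ \ldots,\ \tfrac{K-1}2\ ,
\end{equation}
and let $M_0(u)$ be their coupling matrix (\ref{E2}). Its diagonal entries
equal $\hat w(u)$. Each off-diagonal entry has norm $\|w\|$ in
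$L^2(\sigma_P)$. The phase of its integrand has second derivative at least
$2\lambda$ in modulus, so the entry is $\Oh(\lambda^{-1/2})$ uniformly in
$u$ by van der Corput's lemma \cite[Ch.~8]{Stein}. As $\lambda\to\infty$, we
conclude that $M_0(0)\to I$ and that $M_0\to\hat wI$ in $L^4(\sigma_P)$.

We use the orthonormal tapers $\nubf=M_0(0)^{-1/2}\boldsymbol\chi$ with
uniform weights. Their envelope tends uniformly to $w$, and $M\to\hat wI$ in
$L^4(\sigma_P)$. Since $M$ is bounded, the convergence also holds in
$L^{2m}(\sigma_P)$ for all $m\ge2$. Hence
$$\int\E|My|^{2m}d\sigma_P\ \to\ \int|\hat w|^{2m}d\sigma_P\ .$$
The left side decreases in $m$ and $\sum c_m<\infty$. We may therefore sum
the limits in (\ref{E5}), which gives $V\to J(w)$.

Finally, $\bar\chi_k=\chi_{-k}$, so the span of the chirps has a real
orthonormal basis. A uniformly weighted estimate depends only on this span.
\epf

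By (\ref{E10}), the integrated squared coupling is fixed once the envelope
is chosen. The sinusoidal tapers concentrate it in about $K$ frequency bins,
where the higher powers in (\ref{E5}) remain appreciable. The chirps spread
the off-diagonal part so thinly that its higher powers disappear.

\begin{cor}\label{coropt}
a) For $P=1$ and every $K$,
\begin{equation}\label{E14}
V_K^{opt}=1+\psi'(K)-\frac1K=1+\frac{K\psi'(K)-1}{K}\ .
\end{equation}
b) For $2\le P\le\infty$,
\begin{equation}\label{E15}
V_K^{opt}=1+\frac1{3K^2}+\Oh(K^{-3})\ .
\end{equation}
c) For $P=\infty$, the flat envelope has
$J(1)=1+\sum_{m\ge2}c_m\int\sinc^{2m}u\,du$. It is not optimal for any $K$,
but for $K\ge2$,
\begin{equation}\label{E16}
0<J(1)-V_K^{opt}\le\frac1{180K^2(K-1)^2}\ .
\end{equation}
\end{cor}

\pf a) We have $\|w\|\ge1$ and $\hat w(0)=1$, so
$J(w)\ge1+\sum_{m\ge2}c_m$. Equality holds for $w=1$, whose transform
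vanishes at the other integers.

c) Let $b_n$ be the density of a sum of $n$ independent variables which are
uniform on $[-\frac12,\frac12]$. At $w=1$, the derivative of
$\int|\hat w|^{2m}du$ in the direction $\eta$ is
$2m\int_0^1\eta(t)b_{2m-1}(t-\frac12)dt$. Set
$H(t)=\sum_{m\ge2}mc_mb_{2m-1}(t-\frac12)$. If $\int\eta=0$, convexity gives
\begin{equation}\label{E17}
J(1+\eta)\ \ge\ J(1)+\|\eta\|^2+2\int\eta H\ \ge\ J(1)-{\rm sd}(H)^2\ ,
\end{equation}
where sd is the standard deviation for $t$ uniform on $[0,1]$.

For $n\ge3$, $b_n$ is even and $|b_n''|\le\sup|b_3''|=2$. So $b_n(x)$ is a
1-Lipschitz function of $x^2$. Since
${\rm sd}((t-\frac12)^2)=1/\sqrt{180}$, we find
$$\sqrt{180}\,{\rm sd}(H)\le\sum_{m\ge2}mc_m
=\sum_{m\ge2}\int_0^1s^{m-1}(1-s)^{K-1}ds=\frac1{K(K-1)}\ .$$
This proves the upper bound in (\ref{E16}). For strictness, take
$\eta=(t-\frac12)^2-\frac1{12}$. Every term with $m\ge2$ has a negative
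derivative in this direction, because $b_n(x)$ decreases in $|x|$. The
difference quotients of convex functions are monotone, so we may
differentiate the series termwise. Thus $J(1+s\eta)<J(1)$ for small $s>0$.

b) By (\ref{E7}), the term $m=2$ of (\ref{E11}) is the same for all
$P\ge2$, and at $w=1$ it equals $\frac23c_2$. We drop the terms with $m\ge3$
and repeat (\ref{E17}) to obtain
$V_K^{opt}\ge1+\frac23c_2-(2c_2)^2/180$. In the other direction,
$J(1)\le1+\frac23c_2+\sum_{m\ge3}c_m$. The last sum is
$\psi'(K)-c_1-c_2=\Oh(K^{-3})$. \epf

Part c) includes $K=1$. With continuous smoothing, the untapered periodogram
does not minimize the variance: giving slightly {\em more} weight to the
ends of the series reduces it.

We next show that the order $1/K^2$ cannot be improved by combining the $K$
transforms in some other way.

\begin{thm}\label{thmF}
For any $K$ tapers and any first stage statistic,
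\begin{equation}\label{E18}
V\ \ge\ 1+\sum_{m\ge2}\frac{c_m}{\min(m,P)}\ \ge\ 1+\frac1{4K(K+1)}\ .
\end{equation}
In particular, for $P=1$, (\ref{E14}) is the infimum over all tapers and all
first stage statistics.
\end{thm}

\pf We expand $F$ in Wick polynomials \cite[Ch.~3]{Janson}. Since
$F(e^{i\alpha}z)=F(z)$, only terms of equal degree in $z$ and $\bar z$
occur:
$$F(\xi)-\E F(\xi)=\sum_{m\ge1}\frac1{m!}
:\!(\xi^{\otimes m})^*\,T_m\,\xi^{\otimes m}\!:\ .$$
Here $T_m$ is self-adjoint and vanishes on the orthogonal complement of the
symmetric tensors. Wick's formula gives
$\Phi(M)=\sum_m\tr[T_mM^{\otimes m}T_mM^{*\otimes m}]$. The $m$th term is at
most $\|M\|_{op}^2\,\tr T_m^2$ in modulus, and
$\sum_m\tr T_m^2=\Var F(\xi)$. So we can integrate termwise.

Averaging $F$ over the unitary group produces $\ln|z|^2$ plus a constant. By
Schur's lemma, this averaging replaces $T_m$ by $(\tr T_m)/d_m$ times the
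identity on the symmetric tensors. We compare powers of $s$ with (\ref{E5})
for $M=sI$, and find $(\tr T_m)^2=d_mc_m$.

Write $M(u)^{\otimes m}=\int\Pi(x)e^{-2\pi iux}dx$, where $\Pi(x)$ is the
integral of $\bigotimes_j\nubf(t_j)\nubf(t_j)^*$ over $t_1+\cdots+t_m=x$.
When $P<m$, we reduce $x$ modulo $P$, which is allowed on the support of
$\sigma_P$. Then $\Pi(x)$ is positive semidefinite, $\int\Pi\,dx=I$, and $x$
ranges over an interval of length $\min(m,P)$. The self-adjoint matrix
$\Pi^{1/2}T_m\Pi^{1/2}$ has rank at most $d_m$. Parseval's identity and two
applications of Cauchy--Schwarz give
\begin{align*}
\int\tr[T_mM^{\otimes m}T_mM^{*\otimes m}]\,d\sigma_P
&=\int\tr\big[(\Pi^{1/2}T_m\Pi^{1/2})^2\big]dx\\
&\ge\frac1{d_m}\int(\tr T_m\Pi)^2dx\ \ge\ \frac{c_m}{\min(m,P)}\ .
\end{align*}
For $m=1$, $\Pi(x)$ has rank at most one, and the bound improves to
$(\tr T_1)^2=1$. Summing over $m$ gives (\ref{E18}). \epf

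\section{VARIANCE VERSUS WINDOW WIDTH}
\label{BAND}

The chirps (\ref{E13}) reach the optimum only as their bandwidth, measured
in units of $1/N$, tends to infinity. We now determine how much bandwidth is
needed. Throughout this section, $2\le P\le\infty$. The spectral window of a
design and its second moment are
\begin{equation}\label{E19}
G(u)\equiv\sum_k\mu_k|\hat\nu_k(u)|^2\ ,\qquad
\beta^2\equiv\int u^2G(u)\,du\ .
\end{equation}
The local bias of $\hat S_{mt}$ is $S''(f)\beta^2/(2N^2)$ \cite{RSMB}. We
say that a sequence of designs has {\em shape $\Gamma$ at scale $B$} if
$BG(Bx)dx$ converges weakly to the probability distribution $\Gamma$. Set
$A(\Gamma)\equiv\int|\hat\Gamma(\tau)|^4d\tau$. If $\Gamma$ has a density,
$\gamma$, then $A(\Gamma)=\|\gamma*\gamma\|^2$.

\begin{thm}\label{thmband}
Let $K\to\infty$ and $B\to\infty$ at any relative rate, and let
$A(\Gamma)<\infty$.

a) Every sequence of designs with at most $K$ tapers and with shape $\Gamma$
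at scale $B$ satisfies
\begin{equation}\label{E20}
V\ \ge\ 1+(1+o(1))\left[\frac1{3K^2}+\frac{A(\Gamma)}{2B}\right]\ .
\end{equation}
If $V\to1$, the leading term, $1$, can be replaced by $\|w\|^2$.

b) Suppose that $\Gamma$ has an even, bounded density with compact support.
Then some such sequence of real, uniformly weighted designs attains equality
in (\ref{E20}) and has $\beta^2/B^2\to\int x^2d\Gamma$.
\end{thm}

\pf Part b) is proved in the appendix. For a), we may pass to subsequences
and assume that $V\to1$.

We first replace $y$ by the Gaussian vector $g$. Let $\mu_*=\max\mu_k$, and
let $\alpha$ be a multi-index of degree $m$. If the law of $g$ is reweighted
by $|g^\alpha|^2$, then $|g|^2$ has mean
$1+\sum\alpha_k\mu_k\le1+m\mu_*$. Jensen's inequality gives
$\E|y^\alpha|^2\ge(1+m\mu_*)^{-m}\E|g^\alpha|^2$. Distinct monomials are
orthogonal for both $y$ and $g$. So for every vector $a$,
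\begin{equation}\label{E21}
\E|a^*y|^{2m}\ \ge\ (1+m\mu_*)^{-m}\,\E|a^*g|^{2m}\ .
\end{equation}
Define $v=\sum_k\mu_k|\nu_k|^2$ and
$r(u)=\E|g'^*Mg|^2=\sum_{j,k}\mu_j\mu_k|M_{jk}(u)|^2$. The case $m=1$ of
(\ref{E21}) gives $v\le(1+\mu_*)w$. Given $g$, the variable $g'^*Mg$ is
circular Gaussian, so $\E|g'^*Mg|^4\ge2r^2$. By (\ref{E7}), the term $m=2$
of (\ref{E3}) has the same integral for all $P\ge2$. We apply (\ref{E21}) to
both $y$ and $y'$ in this term:
\begin{equation}\label{E22}
V\ \ge\ \|w\|^2+\frac1{2(1+2\mu_*)^4}\int r^2du\ .
\end{equation}

For each $k$, we have $r\ge\mu_k^2|M_{kk}|^2$. Also
$\int|M_{kk}|^4du\ge\frac12$, since $M_{kk}^2$ is the transform of a density
on $[0,2]$. Thus $V\to1$ forces $\mu_*\to0$ and $\|w\|\to1$. It follows that
$\|v-1\|^2=\|v\|^2-1\to0$, and so $\int|\hat v|^4du\to\frac23$.

By Cauchy--Schwarz, $r\ge\sum_k\mu_k^2|M_{kk}|^2\ge|\hat v|^2/K$. Hence
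$r_1\equiv r-|\hat v|^2/K$ is nonnegative, and
\begin{equation}\label{E23}
\int r^2du\ \ge\ \frac{2/3+o(1)}{K^2}+\int r_1^2du\ .
\end{equation}
Let $Q(s,t)=\sum_k\mu_k\nu_k(s)\bar\nu_k(t)$. Then $r=\hat R$, where
$$R(\tau)=\int_0^1|Q(t+\tau,t)|^2dt
\ \ge\ \Big|\int_0^1Q(t+\tau,t)\,dt\Big|^2=|\hat G(\tau)|^2\ .$$
Also, $|\hat v|^2$ is the transform of $\int v(t+\tau)v(t)dt$, which is at
most $\|v\|^2$. By Parseval's identity,
$$B\int r_1^2du\ \ge\ \int\Big(|\hat G(\tau/B)|^2-\frac{\|v\|^2}K\Big)_+^2
d\tau\ .$$
The integrand converges pointwise to $|\hat\Gamma(\tau)|^4$, so the right
side is at least $A(\Gamma)-o(1)$ by Fatou's lemma. Combining this with
(\ref{E22}) and (\ref{E23}) proves a). \epf

The number of tapers and the width of the window thus contribute separate
terms to the excess variance. Conventional designs take $K$ proportional to
$B$. The two terms in (\ref{E20}) already balance when $K$ is of order
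$\sqrt B$.

\begin{cor}\label{corband}
Let $A_*$ be the infimum of $A(\Gamma)$ subject to $\int x^2d\Gamma\le1$. As
$K,B\to\infty$, the infimum of $V$ over designs with at most $K$ tapers and
$\beta\le B$ is
\begin{equation}\label{E24}
1+(1+o(1))\left[\frac1{3K^2}+\frac{A_*}{2B}\right]\ .
\end{equation}
Moreover, $.1897<\frac3{5\sqrt{10}}\le A_*\le\frac1{3\sqrt3}<.1925$.
\end{cor}

\pf The rescaled windows are tight, and their limits have second moment at
most one. The lower bound therefore follows from a) along subsequences. (If
$A(\Gamma)=\infty$, the proof of a) applies with any finite number in its
place.)

For the upper bound, we modify a near minimizer so that b) applies.
Discarding a tail of mass $\eta$ and renormalizing multiplies $A$ by at most
$(1-\eta)^{-4}$, because $A$ is the squared norm of the nonnegative density
of $\Gamma*\Gamma$. Symmetrizing, and convolving with a narrow uniform
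density, do not increase $|\hat\Gamma|$. A slight contraction then makes the
second moment less than one.

The uniform distribution of variance one has $A=1/(3\sqrt3)$. Epanechnikov's
inequality \cite{Epan} states that a density with second moment at most
$s^2$ has squared norm at least $3/(5\sqrt5\,s)$. We apply it, with $s^2=2$,
to the difference of two independent samples from $\Gamma$. \epf

\section{COMPARISON WITH SINUSOIDAL TAPERS}
\label{COMP}

For uniform weights, (\ref{E5}) gives $\Phi(M)\le\psi'(K)\E|My|^2$. By
(\ref{E10}), $\|w\|^2\le V\le K\psi'(K)\|w\|^2$. The sinusoidal tapers,
$\nu_k=\sqrt2\sin(\pi kt)$, have $w=1-\frac1K\sum_k\cos(2\pi kt)$, and thus
\begin{equation}\label{E25}
1+\frac1{2K}\ \le\ V_{sin}\ \le\ (K+\tfrac12)\psi'(K)\ .
\end{equation}
The formal value in \cite{RS} is therefore a rigorous upper bound. Table 1
evaluates these expressions.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
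\hline
$K$ & 1 & 2 & 3 & 4 & 5 & 9\\
\hline
Sinusoidal, upper bound & 2.467 & 1.612 & 1.382 & 1.277 & 1.217 & 1.116\\
Sinusoidal, lower bound & 1.500 & 1.250 & 1.167 & 1.125 & 1.100 & 1.056\\
Pooling, $K\psi'(K)$    & 1.645 & 1.290 & 1.185 & 1.135 & 1.107 & 1.058\\
Chirps, $P=1$           & 1.645 & 1.145 & 1.062 & 1.034 & 1.021 & 1.006\\
Chirps, $P=\infty$      & 1.325 & 1.084 & 1.038 & 1.021 & 1.014 & 1.004\\
\hline
\end{tabular}
\end{center}

\noindent Table 1: Variance inflation factors. The last two rows give
$J(1)$, the limit as $\lambda\to\infty$ for chirps with a flat envelope.

\medskip

Five sufficiently fast chirps have a smaller inflation factor at $P=\infty$
than the 28 sinusoidal tapers used in \cite{RS}, for which $V>1.017$. For
large $K$, such a saving is possible without any increase in local bias.

\begin{cor}\label{corsin}
Let $2\le P\le\infty$. For all large $K$, there is a real design with at
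most $\sqrt K$ tapers whose $V$ and $\beta$ are both smaller than those of
$K$ uniformly weighted sinusoidal tapers. With $o(\sqrt K)$ tapers, no first
stage statistic achieves $V\le V_{sin}$.
\end{cor}

\pf For the sinusoidal tapers, $\beta^2=\sum_kk^2/(4K)\simeq K^2/12$ and
$$\hat G(\tau/K)=\frac1K\sum_k\cos(\pi k\tau/K)+o(1)\to\sinc\,\tau\ .$$
Their shape at scale $K$ is thus uniform on $[-\frac12,\frac12]$, with
$A=\frac23$. Theorem \ref{thmband}a), with leading term
$\|w\|^2=1+\frac1{2K}$, gives $V_{sin}\ge1+(\frac56-o(1))/K$.

Now apply Theorem \ref{thmband}b) with $\lfloor\sqrt K\rfloor$ tapers, scale
$K$, and $\Gamma$ uniform on $[-.4,.4]$. Here $A=\frac56$, so
$V=1+(\frac13+\frac5{12}+o(1))/K=1+(\frac34+o(1))/K$ and
$\beta^2\simeq.64K^2/12$. The last assertion follows from (\ref{E18}) and
(\ref{E25}). \epf

\section{REMARKS}
\label{REM}

1) Hannan and Nicholls \cite{HN} obtained the factor $K\psi'(K)$ for the
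innovation variance, and Walden \cite{Walden95} studied the multi-taper
version of their estimate. The trigamma variance also appears in
log-periodogram regression, with pooling over frequencies \cite{Robinson} or
over time segments \cite{Reisen}. Hansson-Sandsten \cite{HS} optimizes
multi-taper weights for an approximate mean square error of the cepstrum.
Recent risk bounds such as \cite{AR,KRD} treat the quadratic estimate with
Slepian tapers. We know of no earlier lower bound on the cost of the
logarithm which holds for all tapers, and of no earlier $K$-taper design
with excess $o(1/K)$.

2) For $K=1$, (\ref{E3}) is the known dilogarithm series for the
log-periodogram; see Ephraim and Roberts \cite{ER}. Klockmann and
Krivobokova \cite{KK} study the covariance of the log-average periodogram.
The representation by random directions in (\ref{E3}) is what allows us to
minimize over the weights.

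3) Our tapers are borrowed from signal design. Chirps are classical examples
of waveforms with low cross-correlation \cite{Alltop}. The appendix uses
frequency hopping, together with Woodward's principle that a wideband
frequency modulated signal has a spectrum close to the distribution of its
instantaneous frequency.

4) Local likelihood estimates \cite{Fan} have $V=1$, as does the logarithm
of a smoothed untapered periodogram. Neither is a linear smoother applied to
a first stage of fixed rank, so our lower bounds do not apply to them.

5) We let $N\to\infty$ with the design fixed, and then optimize the
resulting constant. We make no claim when $K$ grows with $N$. The tapers
constructed here have sharp edges. Section \ref{BAND} controls their local
bias, but not their broad-band bias in a short series with a large spectral
range. Two constants remain undetermined. The value of $A_*$ is known only
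to within 1.5\%. For $P\ge2$ and general first stage statistics, the optimal
coefficient of $K^{-2}$ is known only to lie between $\frac14$ and
$\frac13$.

\section{SUMMARY}
\label{SUM}

We have found the least asymptotic variance of the smoothed log multi-taper
estimate for every number of tapers. On the Fourier frequencies, the optimal
inflation factor is $1+\psi'(K)-1/K$, even if the logarithm is replaced by
any other first stage statistic. On refined grids, it is the minimum of the
convex functional (\ref{E11}), which is $1+1/(3K^2)+\Oh(K^{-3})$. Uniformly
weighted chirps approach these values. The same factors govern the
estimation of the innovation variance.

If the spectral window has density $\gamma$ at a scale of $B$ frequency
bins, the least excess is asymptotically
$1/(3K^2)+\|\gamma*\gamma\|^2/(2B)$. The number of tapers needed therefore
grows only as the square root of the window width.

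\appendix
\section*{APPENDIX: FREQUENCY HOPPING TAPERS}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

We prove Theorem \ref{thmband}b). Let $\gamma$ be the density of $\Gamma$
and write $A=A(\Gamma)$. Constants $C$ depend only on $\gamma$. We may
assume that $K$ is even and $K\le B^{2/3}$, since reducing $K$ to meet these
conditions changes the bracket in (\ref{E20}) by a factor of $1+o(1)$. Set
$$L=\lceil\ln B\rceil\ ,\qquad\delta=B^{-3/2}\ ,\qquad
\Delta=\frac L{1-\delta}\ ,\qquad\epsilon=\frac\Delta B\ .$$

\medskip\noindent
1) {\em Construction.} Let $\rho$ be the convolution of the uniform density
on $[0,1-\delta]$ with the density $\frac\pi{2\delta}\sin(\pi s/\delta)$ on
$[0,\delta]$. Then $\sqrt\rho$ rises from zero as a sine on $[0,\delta]$, is
constant on $[\delta,1-\delta]$, and falls symmetrically. Thus
$\|\rho\|^2\le1/(1-\delta)$ and $\|(\sqrt\rho)'\|^2\le C/\delta$. The
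function $\varphi(x)\equiv|\hat\rho(x/(1-\delta))|$ is at most
$|\sinc\,x|\min(1,C/(\delta|x|))$. It vanishes at the nonzero integers, and
\begin{equation}\label{A1}
\sum_{n\in\mathbb Z}\varphi(x-n)^2\le1\ ,\qquad
\sum_{n\in\mathbb Z}\varphi(x-n)\le CL\ .
\end{equation}

Let $p(n)$ be the $\Gamma$-probability of the cell
$[\epsilon(n-\frac12),\epsilon(n+\frac12)]$. Then $p$ is even and
$p\le C\epsilon$. Let $p_2=p*p$, and let $\gamma_\epsilon$ be the average of
$\gamma$ over each cell. We have
$p_2(n)=\epsilon\,(\gamma_\epsilon*\gamma_\epsilon)(\epsilon n)$. Since
$\gamma_\epsilon\to\gamma$ in $L^2$, these convolutions converge uniformly
to the continuous function $\gamma*\gamma$. Their supports are bounded, so
\begin{equation}\label{A2}
\sum_np_2(n)^2=(A+o(1))\,\epsilon\ .
\end{equation}

We label the tapers by $a=\pm1,\ldots,\pm K/2$. For $a>0$ and $0\le l<L$,
draw independent hops $n_{al}$ from $p$, and set $n_{-a,l}=-n_{al}$. Define
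\begin{equation}\label{A3}
\chi_a(t)=\sqrt{\rho(Lt-l)}\ e^{2\pi i\Delta n_{al}t}\qquad
\mbox{for }\ l/L\le t\le(l+1)/L\ .
\end{equation}
All of the $|\chi_a|^2$ equal the same density, $w$, and
$\|w\|^2=1+\Oh(\delta)$. Let $M(u)$ be the coupling matrix of the $\chi_a$.
Its diagonal entries are $\hat w(u)$. For $a\ne b$,
\begin{equation}\label{A4}
|M_{ab}(u)|\le X_{ab}(u)\equiv\frac1L\sum_l
\varphi\Big(\frac u\Delta-n_{al}+n_{bl}\Big)\le1\ .
\end{equation}
Let ${\bf E}_a$ denote the average over the hops of tapers $\pm a$ alone. By
(\ref{A1}),
\begin{equation}\label{A5}
\int X_{ab}\,du\le CL^2\ ,\qquad
{\bf E}_aX_{ab}(u)\le\frac{CL^2}B\ ,\qquad
{\bf E}_bX_{ab}(u)\le\frac{CL^2}B\ .
\end{equation}
These bounds include the case $b=-a$.

\medskip\noindent
2) {\em A fourth moment.} Set $X_{aa}=0$ and
$$Y\equiv\int\Big[\Big(K|\hat w|^2+\sum_{a,b}X_{ab}^2\Big)^2+8K|\hat w|^4
+8\sum_{a,b,c,d}X_{ab}X_{cb}X_{cd}X_{ad}\Big]du\ .$$
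We split $M$ into its diagonal and off-diagonal parts. The triangle
inequality for the Schatten 4-norm gives
\begin{equation}\label{A6}
\int\left[(\tr M^*M)^2+\tr\big((M^*M)^2\big)\right]du\ \le\ Y\ .
\end{equation}
The same bound holds for every principal submatrix of $M$. We claim that
\begin{equation}\label{A7}
\E Y\ \le\ (1+o(1))\left[\tfrac23K^2+AK^4/B\right]\ .
\end{equation}

The terms which contain only $\hat w$ contribute $(\frac23+o(1))K^2$. By
(\ref{A5}), the terms $2K|\hat w|^2X_{ab}^2$ contribute $\Oh(K^3L^4/B)$ in
total. The remaining terms have the forms $X_{ab}^2X_{cd}^2$ and
$X_{ab}X_{cb}X_{cd}X_{ad}$. We classify them by the number of distinct
values among $|a|,|b|,|c|,|d|$.

{\em Four values.} In a term of the first form, the factors are independent,
so it contributes $\int(\E X_{ab}^2)^2du$. Different time slots, $l$, are
also independent, and therefore
$$\E X_{ab}^2\le\frac1L\sum_np_2(n)\varphi\Big(\frac u\Delta-n\Big)^2
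+(\E X_{ab})^2\ .$$
By Cauchy--Schwarz and (\ref{A1}), the square of the sum over $n$ is at most
$\sum_np_2(n)^2\varphi(u/\Delta-n)^2$. By (\ref{A2}), the first term on the
right thus has squared $L^2(du)$ norm at most
$\Delta L^{-2}\sum p_2^2=(A+o(1))/B$. By (\ref{A5}), the second has squared
norm $\Oh(L^8/B^3)$.

In a term of the second form, we bound $X_{ad}$ by one and apply
${\bf E}_a$ and ${\bf E}_d$. The contribution is $\Oh(L^6/B^2)=o(1/B)$. This
class therefore contributes at most $(A+o(1))K^4/B$.

{\em Three values.} Both forms are at most $X_{ab}X_{cd}$. Some index has an
absolute value which occurs only once. We average over its hops first, and
(\ref{A5}) gives $\Oh(L^4/B)$. This class contributes $\Oh(K^3L^4/B)$.

{\em One or two values.} There are $\Oh(K^2)$ such terms. By H\"older's
inequality, each contributes at most $\max_{a\ne b}\int\E X_{ab}^4du$. We
expand the fourth power of (\ref{A4}). The products which involve a single
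slot contribute at most $\Delta L^{-3}$. Since $\varphi\le1$, each product
of four $\varphi$'s involving two or more slots has mean at most
$(\E X_{ab})^2$. Hence $\int\E X_{ab}^4du\le CL^{-2}+CL^4/B=o(1)$. This
class contributes $o(K^2)$.

Finally, $K^2+K^4/B\ge2K^3/\sqrt B$, so the terms of size $K^3L^4/B$ are
negligible. This proves (\ref{A7}).

\medskip\noindent
3) {\em Orthogonality.} We delete the pair $\pm a$ whenever $n_{al}=n_{bl}$
for some $l$ and some $b\ne a$. For a given $a$, this has probability at
most $CKL\epsilon\to0$. With probability tending to one, the number of
remaining tapers is therefore $K'=(1-o(1))K$. By the law of large numbers,
the empirical distribution of their $\epsilon n_{al}$ converges weakly to
$\Gamma$ in probability.

By Markov's inequality, $Y\le(1+\eta)\E Y$ with probability at least
$\eta/(1+\eta)$. If $\eta\to0$ slowly enough, there are realizations with
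all three properties, and we fix such a sequence. The remaining tapers are
exactly orthonormal by (\ref{A4}), since $\varphi$ vanishes at the nonzero
integers. Their span has the real orthonormal basis
$\sqrt2\,{\rm Re}\,\chi_a$, $\sqrt2\,{\rm Im}\,\chi_a$, $a>0$. We weight
them uniformly.

\medskip\noindent
4) {\em The window.} Let ``ave'' denote the average over the remaining $a$
and all $l$. From (\ref{A3}),
\begin{align*}
\hat G(\tau/B)&={\rm ave}\,\big[e^{-2\pi i\tau\epsilon n_{al}}\big]
+\Oh(\delta+L|\tau|/B)\ ,\\
\beta^2=\frac1{4\pi^2K'}\sum_a\|\chi_a'\|^2
&=B^2\,{\rm ave}\,\big[(\epsilon n_{al})^2\big]+\Oh(L^2/\delta)\ .
\end{align*}
The $\epsilon n_{al}$ are uniformly bounded and $L^2/\delta=o(B^2)$. So the
designs have shape $\Gamma$ at scale $B$, and
$\beta^2/B^2\to\int x^2d\Gamma$.

\medskip\noindent
5) {\em The variance.} Now let $M$ be the coupling matrix of the remaining
tapers. For $y$ uniform on the sphere of $\mathbb C^{K'}$,
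$$K'(K'+1)\,\E|My|^4=(\tr M^*M)^2+\tr\big((M^*M)^2\big)\ .$$
By (\ref{E7}), this function has the same integral for all $P\ge2$. In
(\ref{E5}), we use $|My|^{2m}\le|My|^4$ for $m\ge2$. Then (\ref{A6}),
(\ref{A7}) and $\delta=o(1/B)$ give
$$V\ \le\ \|w\|^2+\frac{\psi'(K')-1/K'}{K'(K'+1)}\,Y
\ \le\ 1+(1+o(1))\left[\frac1{3K^2}+\frac A{2B}\right]\ .$$
Part a) supplies the reverse inequality. \epf

\begin{thebibliography}{99}

\bibitem{AR} L.~D.~Abreu and J.~L.~Romero, ``MSE estimates for multitaper
spectral estimation and off-grid compressive sensing,'' arXiv:1703.08190,
2017.

\bibitem{Alltop} W.~O.~Alltop, ``Complex sequences with low periodic
correlations,'' {\em IEEE Trans.\ Information Theory}, vol.~26,
pp.~350-354, 1980.

\bibitem{Arc} M.~A.~Arcones, ``Limit theorems for nonlinear functionals of a
stationary Gaussian sequence of vectors,'' {\em Annals of Probability},
vol.~22, pp.~2242-2274, 1994.

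\bibitem{Brill} D.~R.~Brillinger, {\em Time Series: Data Analysis and
Theory}. San Francisco: Holden-Day, 1981.

\bibitem{Epan} V.~A.~Epanechnikov, ``Non-parametric estimation of a
multivariate probability density,'' {\em Theory Probab.\ Appl.}, vol.~14,
pp.~153-158, 1969.

\bibitem{ER} Y.~Ephraim and W.~J.~J.~Roberts, ``On second-order statistics
of log-periodogram with correlated components,'' {\em IEEE Signal Processing
Letters}, vol.~12, pp.~625-628, 2005.

\bibitem{Fan} J.~Fan and E.~Kreutzberger, ``Automatic local smoothing for
spectral density estimation,'' {\em Scand.\ J.\ Statistics}, vol.~25,
pp.~359-369, 1998.

\bibitem{HN} E.~J.~Hannan and D.~F.~Nicholls, ``The estimation of the
prediction error variance,'' {\em J.\ Amer.\ Stat.\ Assoc.}, vol.~72,
pp.~834-840, 1977.

\bibitem{HS} M.~Hansson-Sandsten, ``Mean square error optimal weighting for
multitaper cepstrum estimation,'' {\em EURASIP J.\ Adv.\ Signal Processing},
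article 158, 2013.

\bibitem{Janson} S.~Janson, {\em Gaussian Hilbert Spaces}. Cambridge:
Cambridge University Press, 1997.

\bibitem{KRD} S.~Karnik, J.~Romberg and M.~A.~Davenport, ``Thomson's
multitaper method revisited,'' arXiv:2103.11586, 2021.

\bibitem{KK} K.~Klockmann and T.~Krivobokova, ``On second-order statistics
of the log-average periodogram for Gaussian processes,'' arXiv:2306.10920,
2023.

\bibitem{Reisen} V.~Reisen, E.~Moulines, P.~Soulier and G.~Franco,
``Log-average periodogram estimator of the memory parameter,''
arXiv:0712.0814, 2007.

\bibitem{RSMB} K.~S.~Riedel and A.~Sidorenko, ``Minimum bias multiple taper
spectral estimation,'' {\em IEEE Trans.\ Signal Processing}, vol.~43,
pp.~188-195, 1995; arXiv:1803.04078.

\bibitem{RS} K.~S.~Riedel and A.~Sidorenko, ``Adaptive smoothing of the
log-spectrum with multiple tapering,'' {\em IEEE Trans.\ Signal Processing},
vol.~44, 1996; arXiv:1803.03995.

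\bibitem{Robinson} P.~M.~Robinson, ``Log-periodogram regression of time
series with long range dependence,'' {\em Annals of Statistics}, vol.~23,
pp.~1048-1072, 1995.

\bibitem{Stein} E.~M.~Stein, {\em Harmonic Analysis}. Princeton: Princeton
University Press, 1993.

\bibitem{DJT82} D.~J.~Thomson, ``Spectrum estimation and harmonic
analysis,'' {\em Proc.\ IEEE}, vol.~70, pp.~1055-1096, 1982.

\bibitem{Walden95} A.~T.~Walden, ``Multitaper estimation of the innovation
variance of a stationary time series,'' {\em IEEE Trans.\ Signal
Processing}, vol.~43, pp.~181-187, 1995.

\bibitem{Welch} L.~R.~Welch, ``Lower bounds on the maximum cross correlation
of signals,'' {\em IEEE Trans.\ Information Theory}, vol.~20, pp.~397-399,
1974.

\end{thebibliography}
\end{document}
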